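# A TIGHT log\* BOUND FOR MAXIMIZING MOMENTS WITH A CLOCK AND FINITE MEMORY IN DISCOUNTED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An optimal policy for a general utility of the present value consults the time, the state and the accumulated reward. We determine the loss caused by replacing the last of these with a memory of $m\ge2$ values. The rewards are bounded and nonnegative, the initial distribution is given, and the $p$-th moment ($p>1$) is to be maximized. Over models with at most $n$ states, the worst loss factor is

$$\max\{1,\ \log^* n-\log^* m\}^{\,p-1}$$

up to constants depending only on $p$. The lower bound holds for every policy which uses at most $m$ actions at each pair of time and state. Hence, with countably many states, no fixed $m$ guarantees a positive fraction of the optimum. The upper bound covers all convex utilities which vanish at zero and have growth exponent at most $p$.

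## 1. Introduction

This paper concerns the amount of information about the past which is needed for utility maximization in discounted Markov decision processes (MDP's). Kadota, Kurano and Yasuda[6] treated countable state models with an arbitrary continuous utility of the present value. Their Theorem 3.3 gives an optimal policy depending on the time, the state and the accumulated reward; see also Bäuerle and Rieder[1]. For an exponential utility the accumulated reward is not needed (Chung and Sobel[3]). Theorem 4.2 of [6], which extends Jaquette[5], shows that a stationary policy suffices when the signed moments are optimized lexicographically. It is natural to ask whether a single moment can be maximized, at least within a constant factor, with a bounded amount of information in place of the accumulated reward.

The closest results known to us are qualitative or concern additive errors. Mannor and Tsitsiklis[8] showed that observing the accumulated reward can strictly improve mean-variance performance. Marthe, Garivier and Vernade[9] proved, for finite horizons, that the linear and exponential utilities are essentially the only Wasserstein-continuous criteria optimized by backward recursion on the original states. Bertrand et al.[2] constructed finite-memory policies with a prescribed additive error for piecewise Lipschitz utilities, in finite models whose discount factor is the reciprocal of an integer. Their bounds depend on the accuracy and on the size of the rewards. Mayr and Munday[10] showed that a counter together with finite memory can fail for undiscounted limit objectives in countable models.

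Here the question is answered in the negative, and the exact order of the loss is found. Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to a value at most 1, and put

$$\ell(n,m):=\max\{1,\ \log^*n-\log^*m\}.$$

Suppose that the rewards are nonnegative and the initial distribution is given. For maximizing the $p$-th moment, policies with a clock and $m\ge2$ memory values lose a factor of order $\ell(n,m)^{p-1}$ in the worst $n$-state model. Thus no bounded memory gives a constant factor. On the other hand, one bit already has the same worst-case order as any fixed number of bits.

In Section 2 the model and the classes of policies are defined. Section 3 gives the example, in which processes with rewards of very different sizes merge along a tree whose degrees grow like a tower of exponentials. Section 4 proves the matching upper bound. Its proof adapts two ideas from approximation algorithms: the region growing of Leighton and Rao[7] and the shifting technique of Hochbaum and Maass[4].

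## 2. Preliminaries

We use the model $(S,\{A(i)\}_{i\in S},q,r)$ of [6]. The state space $S$ is finite or countable, and the following are assumed.

(i) Each action set $A(i)$ is a nonempty compact metric space.

(ii) The transition probability $q_{ij}(a)$ and the reward $r(i,a,j)$ are continuous in $a$.

(iii) $0\le r\le M$ for a constant $M>0$.

Let $X_t$, $\Delta_t$ and $H_t=(X_0,\Delta_0,\dots,X_t)$ be the state, action and history at time $t$. Let $\Pi$ be the set of all randomized history-dependent policies. For a discount factor $0<\beta<1$, put $u:=M/(1-\beta)$ and

$$R_t:=\beta^tr(X_t,\Delta_t,X_{t+1}),\qquad W_t:=\sum_{s<t}R_s,\qquad \mathcal B:=\lim_{t\to\infty}W_t\in[0,u].$$

For an initial distribution $\nu$ and a continuous utility $g$, the optimal value

$$v:=\max_{\pi\in\Pi}E^\nu_\pi g(\mathcal B)$$

is attained ([6], Theorem 3.1). The function $V(i):=\max_\pi E^i_\pi\mathcal B$ satisfies the usual equation

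$$V(i)=\max_{a\in A(i)}\sum_jq_{ij}(a)\{r(i,a,j)+\beta V(j)\}.\tag{2.1}$$

A policy is called an *$m$-memory policy* if there are functions $\zeta,\zeta_t,f_t$ such that

$$Z_0=\zeta(X_0),\qquad \Delta_t=f_t(X_t,Z_t),\qquad Z_{t+1}=\zeta_t(X_t,Z_t,X_{t+1}),$$

where $Z_t\in\{1,\dots,m\}$. A policy is called *$m$-valued* if there are sets $D_t(i)\subset A(i)$ of at most $m$ elements such that $\Delta_t\in D_t(X_t)$ almost surely for all $t$.

Every $m$-memory policy is $m$-valued. So is every deterministic policy which depends on $t$, $X_t$ and an $m$-level quantization of $W_t$. The lower bound will be proved for $m$-valued policies and the upper bound for $m$-memory policies.

For $p>1$, let $\mathcal G_p$ be the set of convex functions $g:[0,\infty)\to[0,\infty)$, not identically zero, such that $g(0)=0$ and

$$c\,g(x)\le g(cx)\le c^pg(x)\qquad(c\ge1,\ x\ge0).\tag{2.2}$$

The first inequality already follows from convexity. The class contains $x^p$. Its members are continuous, increasing, superadditive and positive on $(0,\infty)$, and they satisfy

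$$\sum_{k\in\mathbb Z:\ 2^k\le x}g(2^k)\le2g(x).\tag{2.3}$$

The size of the model enters the upper bound only through the next lemma.

**Lemma 2.1.** *Let $g\in\mathcal G_p$ and $\Xi:=\sup_t\beta^tV(X_t)$. If $|S|\le n$ or $v\ge g(u)/n$, then $E^\nu_\pi g(\Xi)\le nv$ for every $\pi\in\Pi$.*

*Proof.* The second case follows from $\Xi\le u$. In the first, let $\tau_i$ be the first time of visiting $i$, with $\beta^\infty:=0$. Follow $\pi$ until $\tau_i$, and then use a policy attaining $V(i)$. Jensen's inequality for this policy gives $E^\nu_\pi g(\beta^{\tau_i}V(i))\le v$. Since $\Xi=\max_i\beta^{\tau_i}V(i)$, summing over $i$ proves the lemma. □

## 3. A lower bound

In this section $g(x)=x^p$ with $p>1$. Fix integers $m,L\ge2$. Put $\omega:=(L+1)^{-p}<1/3$ and

$$N_1:=1,\qquad N_h:=N_{h-1}\big\lceil mL^{p+1}\omega^{-N_{h-1}}\big\rceil\quad(2\le h\le L),\tag{3.1}$$

$$N:=N_L,\qquad K:=\lceil\omega^{-N}\rceil,\qquad \kappa:=\frac1{2KNL},\qquad \varepsilon:=M\beta^{K(L+1)}(L+1)^{-KN}.$$

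For $1\le h\le L$, divide $\{0,\dots,N-1\}$ into consecutive intervals of $N_h$ elements, called *cells of height $h$*. Each cell of height $h<L$ lies in one cell of height $h+1$, its parent.

The model consists of rounds $s=0,\dots,K-1$. Its states are the entrances $e_0,\dots,e_K$, the triples $(s,h,C)$ where $C$ is a cell of height $h$, and two states called *ruin* and *rest*. The initial state is $e_0$. Ruin, rest and $e_K$ are absorbing with reward zero. The remaining data are as follows.

(a) At $e_s$, $s<K$, there is one action, with reward zero. The next state is $(s,1,\{j\})$ with probability $c\,\omega^j$ for $0\le j<N$, where $c\in[2/3,1]$ is the normalizing constant.

(b) At $(s,h,C)$ the actions are the elements $j\in C$. Action $j$ has reward
$$\varepsilon\beta^{-s(L+1)-h}(L+1)^{sN+j}\le M,$$
and it leads to ruin with probability $\kappa\omega^{-j}\le1/(2L)$.

(c) If ruin does not occur and $h<L$, the next state is $(s,h+1,C')$, where $C'$ is the parent of $C$. If ruin does not occur and $h=L$, the next state is $e_{s+1}$ with probability $\omega^N$, and rest otherwise.

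**Lemma 3.1.** *In this model every $m$-valued policy $\pi$ satisfies*
$$v\ge2^{-p-4}L^{p-1}E_\pi\mathcal B^p.$$

*Proof.* Let $Y_{sj}\in\{0,\dots,L\}$ be the number of times action $j$ is used in round $s$, and put $w_{sj}:=\omega^{-sN-j}$. The state $(s,h,C)$ can be visited only at time $s(L+1)+h$. Hence
$$\mathcal B/\varepsilon=\sum_{s,j}(L+1)^{sN+j}Y_{sj}.$$
This is an expansion in base $L+1$, so it is at most twice its leading nonzero term. Therefore

$$\sum_{s,j}w_{sj}Y_{sj}^p\le(\mathcal B/\varepsilon)^p\le2^p\sum_{s,j}w_{sj}Y_{sj}^p.\tag{3.2}$$

For an arbitrary policy let $\alpha_s:=\omega^{-sN}P(e_s\text{ is visited})$. The probability of ruin in round $s$ is $\kappa\sum_j\omega^{-j}EY_{sj}$. Thus (c) gives

$$\alpha_s-\alpha_{s+1}=\kappa\sum_jw_{sj}EY_{sj}.\tag{3.3}$$

Since $\alpha_0=1$ and $\alpha_K\ge0$, we have $\alpha_s\le1$ for all $s$, and

$$\sum_{s,j}w_{sj}EY_{sj}\le1/\kappa=2KNL.\tag{3.4}$$

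First consider the policy which, after visiting $(s,1,\{j\})$, uses action $j$ throughout round $s$. That state is visited with probability $c\alpha_s/w_{sj}$. By Eq.(3.3), $\alpha_s-\alpha_{s+1}\le\kappa NL=1/(2K)$, and so $\alpha_s\ge1/2$ for all $s$. Given the visit, $Y_{sj}=L$ with probability at least $1/2$. Hence Eq.(3.2) yields

$$v\ge\varepsilon^pKNL^p/6.\tag{3.5}$$

Next let $\pi$ be $m$-valued. Suppose that $Y_{sj}\ge2$, and that the second use of $j$ occurs at $(s,h,C)$. Then $h\ge2$, and $j$ is one of the at most $m$ actions which $\pi$ allows there. Because $j$ was available earlier in the round, the round began at a singleton $\{j'\}$ in the same cell of height $h-1$ as $j$. In particular $j'>j-N_{h-1}$. The probability that round $s$ begins in this way is at most

$$\omega^{sN}\sum_{j'>j-N_{h-1}}\omega^{j'}\le\omega^{-N_{h-1}}/w_{sj}.$$

There are $N/N_h$ cells of height $h$. By Eq.(3.1), for every $s$,

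$$\sum_jw_{sj}P(Y_{sj}\ge2)\le\sum_{h=2}^Lm\frac N{N_h}\,\omega^{-N_{h-1}}\le NL^{-p}.\tag{3.6}$$

Now $Y_{sj}^p\le Y_{sj}+L^p\mathbf 1\{Y_{sj}\ge2\}$. Eqs.(3.2), (3.4) and (3.6) give

$$E_\pi\mathcal B^p\le2^p\varepsilon^p(2KNL+KN)\le\tfrac52\,2^p\varepsilon^pKNL.$$

Comparison with Eq.(3.5) completes the proof. □

**Theorem 3.1.** *Let $g(x)=x^p$ with $p>1$, and let $0<\beta<1$.*

(i) *There is $c_p>0$, depending only on $p$, with the following property. For all integers $m\ge2$ and $n\ge1$, there is a model with at most $n$ states, finite action sets and a fixed initial state such that $v>0$ and*
$$v\ge c_p\,\ell(n,m)^{p-1}E_\pi\mathcal B^p\quad\text{for every $m$-valued policy }\pi.$$

(ii) *The same holds with the requirement $|S|\le n$ replaced by $v\ge u^p/n$, for a constant depending on $p$ and $\beta$.*

*Proof.* We estimate the size of the model above. Put $\psi(x):=2^{2^x}$ and $y:=\max\{10,m,L+1,p+1\}$. Note that $x^{3x^2}\le\psi(x)$ for $x\ge10$.

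If $x\ge y$ and $N_{h-1}\le x$, then Eq.(3.1) gives $N_h\le x^{x^2+x+3}\le\psi(x)$. Similarly, $N\le x$ implies $4KN\le8x^{x^2+1}\le\psi(x)$. There are at most $2N$ cells, so

$$|S|\le4KN\le\psi^L(y),$$

where $\psi^L$ is the $L$-th iterate. Also $\mathcal B\ge\varepsilon$ always, and $K(L+1)\le4KN$. With $x:=\max\{\psi^L(y),1/\beta,1/(1-\beta)\}$ we get

$$u^p/v\le(u/\varepsilon)^p\le x^{(2x+1)x}\le\psi(x).$$

We have $\log^*\psi(x)=\log^*x+2$ and $\log^*(L+1)\le L$. Hence both $\log^*|S|$ and $\log^*(u^p/v)$ are at most

$$\log^*m+3L+b.\tag{3.7}$$

Here $b$ is a positive integer depending only on $p$ in the first case, and only on $p,\beta$ in the second.

Write $\ell=\ell(n,m)$. If $\ell\ge2b+12$, take $L:=\lfloor(\ell-b-1)/3\rfloor\ge\ell/6\ge2$. Then the quantity (3.7) is less than $\log^*n$, so the size requirement holds, and Lemma 3.1 applies. If $\ell<2b+12$, take the model with one state, one action and reward $M$, and decrease the constant if necessary. □

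**Corollary 3.1.** *For every $p>1$ and $0<\beta<1$ there is one countable state model with finite action sets having the following property. For every $m$ and every $\delta>0$, there is a state $i$ such that*
$$E^i_\pi\mathcal B^p<\delta\max_{\pi'\in\Pi}E^i_{\pi'}\mathcal B^p\quad\text{for every $m$-valued policy }\pi.$$

*Proof.* Take the disjoint union of the models above for $m=L=2,3,\dots$, and apply Lemma 3.1. □

**Remark 1.** Randomization does not avoid these bounds. Suppose that $\Delta_t$ is drawn from a distribution depending on $(t,X_t,Z_t)$, where $Z_t$ is any function of the past with $m$ values, possibly randomized. Drawing one action in advance for each triple $(t,i,z)$ represents the policy as a mixture of $m$-valued policies.

## 4. A matching upper bound

The purpose of this section is to prove the following theorem.

**Theorem 4.1.** *For every $p>1$ there is $C_p<\infty$, depending only on $p$, with the following property. Let a model of Section 2, an initial distribution $\nu$, a utility $g\in\mathcal G_p$ and an integer $m\ge2$ be given. If $|S|\le n$ or $v\ge g(u)/n$, then some $m$-memory policy $\pi$ satisfies*
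$$v\le C_p\,\ell(n,m)^{p-1}E^\nu_\pi g(\mathcal B).$$

We replace $g$ by linear rewards of different slopes, each available for a fee. The memory records the slope in use. The task is to decide which $m-1$ slopes are offered at each time and state.

Assume $v>0$. Fix an optimal policy $\pi^*$, and let $E,P$ refer to $\nu$ and $\pi^*$. Choose $T$ with $Eg(W_T)\ge3v/4$. Put

$$c_0:=4^{p+2},\qquad L:=\ell(n,m)+\log^*(1600c_0^p),\qquad\eta:=\frac1{8(L+1)}.$$

Starting from $m_0:=m$ and $b_0:=1$, define for $0\le h\le L$

$$m_{h+1}:=2^{m_h},\qquad d_h:=6m_h,\qquad\delta_h:=2^{-h-3}+2\eta,\qquad b_{h+1}:=b_h-\delta_h.$$

Then $m_h\ge h+2$ and $b_{L+1}\ge1/2$. Since $\log^*m_L=\log^*m+L$, the number $m_L$ exceeds both $n$ and $1600c_0^p$. Hence

$$2^{d_L}\ge m_L^2\ge1600c_0^pn.\tag{4.1}$$

To each *level* $k\in\mathbb Z$ attach the slope and the fee

$$\lambda_k:=4^p2^{-k}g(2^k),\qquad\phi_k:=g(2^k)/8.$$

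A *node* is a pair $\xi=(t,i)$ with $0\le t\le T$, and $\xi_t:=(t,X_t)$. For $t<T$ and a bounded function $w$ on nodes, let

$$\mathcal Qw(t,i):=\max_a\sum_jq_{ij}(a)\,w(t+1,j),$$

$$\mathcal Q_kw(t,i):=\max_a\sum_jq_{ij}(a)\{\lambda_k\beta^tr(i,a,j)+w(t+1,j)\}.$$

These maxima are attained. Indeed, $q_{i\cdot}(a)$ is continuous in $\ell^1$ by Scheffé's lemma, so the sums are continuous in $a$.

An *assignment* $\mathcal K$ gives each node a set $\mathcal K(\xi)$ of at most $m-1$ levels. We require that these sets be empty at time $T$ and that their union be finite. Define $J=J_k=0$ at time $T$, and at earlier nodes

$$J(\xi):=\max\Big\{\mathcal QJ(\xi),\ \max_{k\in\mathcal K(\xi)}\big(\mathcal Q_kJ_k(\xi)-\eta\phi_k\big)\Big\},\tag{4.2}$$

$$J_k(\xi):=\begin{cases}\max\{J(\xi),\mathcal Q_kJ_k(\xi)\},&k\in\mathcal K(\xi),\\ J(\xi),&k\notin\mathcal K(\xi).\end{cases}\tag{4.3}$$

These are the optimality equations of an auxiliary problem. At time $t$ the controller holds either no level or one level $k\in\mathcal K(\xi_t)$. Holding $k$ earns $\lambda_kR_t$, and each spell of holding $k$ costs $\eta\phi_k$. The values on arrival with no level and with level $k$ are $J$ and $J_k$, respectively.

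The function $J$ cannot decrease when the sets $\mathcal K(\xi)$ are enlarged. Also $J\ge\mathcal QJ$, so $J(\xi_t)$ is a supermartingale under every policy.

**Lemma 4.1.** *For every assignment there is an $m$-memory policy $\pi$ such that*
$$EJ(\xi_0)\le4^p\big(4^{p+3}(L+1)\big)^{p-1}E^\nu_\pi g(\mathcal B).$$

*Proof.* Follow maximizers in Eqs.(4.2) and (4.3), and use fixed actions from time $T$ on. Let $Z_t$ record either that no level is held at time $t$, or the position of the held level in $\mathcal K(\xi_t)$. This is an $m$-memory policy, and its expected auxiliary payoff is $EJ(\xi_0)$.

Put $c:=8\cdot4^p/\eta=4^{p+3}(L+1)$. A spell of level $k$ with total discounted reward $y$ has payoff

$$\lambda_ky-\eta\phi_k=\frac\eta8\,g(2^k)\Big(\frac{cy}{2^k}-1\Big).$$

This is nonpositive if $cy\le2^k$. Otherwise Eq.(2.2) bounds it by $(\eta/8)g(cy)\le4^pc^{p-1}g(y)$. Sum over the spells and use the superadditivity of $g$. □

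We next describe how to add levels to an assignment $\mathcal K$. Let $\mathcal O$ be its set of *occupied* nodes, namely those with $\mathcal K(\xi)\ne\emptyset$ or $t=T$. Let

$$I=\{k,k+1,\dots,K-1\},\qquad k=K-m+1,$$

be a *block* of $m-1$ levels. Define $F$ and $F_l$ ($l\in I$) by backward recursion. On $\mathcal O$ put $F=F_l=J$, and outside $\mathcal O$ put

$$F:=\max\Big\{\mathcal QF,\ \max_{l\in I}(\mathcal Q_lF_l-\phi_l)\Big\},\qquad F_l:=\max\{F,\mathcal Q_lF_l\}.\tag{4.4}$$

The full fees $\phi_l$ are charged here. Since $J=\mathcal QJ$ outside $\mathcal O$, induction gives $F\ge J$. The functions

$$x_l:=(F_l-F)/\phi_l$$

take values in $[0,1]$ and vanish on $\mathcal O$. The regions

$$\mathcal R_h:=\{\xi:\ x_l(\xi)\ge b_h\text{ for some }l\in I\}\qquad(0\le h\le L+1)$$

therefore increase with $h$ and are disjoint from $\mathcal O$.

For $0\le h\le L$, the *extension of rank $h$* is the assignment $\mathcal K'$ which equals $I$ on $\mathcal R_{h+1}$ and equals $\mathcal K$ elsewhere. Denote its value functions by $J',J'_l$.

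**Lemma 4.2.** (i) *For the extension of rank $h$, we have $J'\ge F$ at every node, and $J'\ge F+\delta_h\phi_k/2$ on $\mathcal R_h$.*

(ii) *If $(t,i)\in\mathcal R_{L+1}$, then $c_0\beta^tV(i)\ge2^k$.*

*Proof.* (i) Write $b=b_{h+1}$. We show by backward induction that

$$J'\ge F,\qquad J'_l\ge F_l-b\phi_l\quad(l\in I).\tag{4.5}$$

On $\mathcal O$ this follows from $J'_l\ge J'\ge J=F=F_l$. Let $\xi\notin\mathcal O$, and assume Eq.(4.5) at the next time.

Suppose $x_l(\xi)\ge b$. Then $l\in\mathcal K'(\xi)$ and $F_l(\xi)=\mathcal Q_lF_l(\xi)$. The induction hypothesis gives $\mathcal Q_lJ'_l(\xi)\ge F_l(\xi)-b\phi_l$. This proves the second inequality of Eq.(4.5) for such $l$, and it also gives

$$J'(\xi)\ge F(\xi)+(x_l(\xi)-b-\eta)\phi_l.\tag{4.6}$$

If $F(\xi)=\mathcal QF(\xi)$, then $J'(\xi)\ge\mathcal QJ'(\xi)\ge F(\xi)$. Otherwise Eq.(4.4) shows that $x_l(\xi)=1$ for some $l$. Then Eq.(4.6) gives $J'(\xi)\ge F(\xi)$, because $1-b\ge\delta_h\ge2\eta$.

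Finally, if $x_l(\xi)<b$, then $J'_l(\xi)\ge J'(\xi)\ge F(\xi)\ge F_l(\xi)-b\phi_l$. This completes the induction.

On $\mathcal R_h$, apply Eq.(4.6) with $x_l\ge b_h$, using $\delta_h-\eta\ge\delta_h/2$ and $\phi_l\ge\phi_k$.

(ii) Backward induction from Eqs.(2.1) and (4.4) gives
$$F_l(t,i)\le F(t,i)+\lambda_l\beta^tV(i).$$
Hence $x_l(t,i)\ge1/2$ implies $\beta^tV(i)\ge\phi_l/(2\lambda_l)=2^l/c_0\ge2^k/c_0$. □

To compare $J$ with the utility obtained by $\pi^*$, put

$$G_t:=\sum_{s<t}\big(g(W_{s+1})-g(W_s)\big)\mathbf 1\{R_s\le W_s\},\qquad\sigma_l:=T\wedge\inf\{t:W_t\ge2^l\}.$$

The process $G_t$ is nondecreasing. Each increment counted before $\sigma_l$ has $W_{s+1}<2^{l+1}$, so

$$G_{\sigma_l}\le g(2^{l+1}).\tag{4.7}$$

If $2^l\le x<2^{l+1}$ and $0\le y\le x$, then convexity gives $g(x+y)-g(x)\le y\,g(2x)/x\le\lambda_ly$. Therefore

$$G_{t+1}-G_t\le\lambda_lR_t\qquad(\sigma_l\le t<\sigma_{l+1}).\tag{4.8}$$

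Define

$$\Gamma_l:=E(G_{\sigma_{l+1}}-G_{\sigma_l}),\qquad\Psi_l:=\phi_lP(\sigma_l<T).$$

Both are nonnegative and vanish when $2^l>u$. By Eqs.(4.7) and (2.3),

$$\sum_{l<K}\Gamma_l=EG_{\sigma_K},\qquad\sum_l\Gamma_l=EG_T,\qquad\sum_l\Psi_l\le v/4.\tag{4.9}$$

Call $(\mathcal K,K,\tau)$ *admissible* if $\tau\le\sigma_K$ is a stopping time of the histories and $\xi_t\notin\mathcal O$ for all $t<\tau$. Its *potential* is

$$\Theta:=E\big(G_\tau+J(\xi_\tau)\big).$$

Given an admissible triple, take the block $I=\{k,\dots,K-1\}$ as above. Let $\rho_h$ be the first time at which $\xi_t\in\mathcal R_h$, with $\rho_h=\infty$ if there is none. Put

$$\bar\tau:=\tau\wedge\sigma_k,\qquad\gamma_h:=P(\rho_h\le\bar\tau)\quad(0\le h\le L+1).$$

These objects are determined before a rank is chosen. For a rank $h\in\{0,\dots,L\}$, let $\mathcal K'$ be the extension of rank $h$, and set

$$K':=k-d_h,\qquad\tau':=\bar\tau\wedge\rho_{h+1}\wedge\sigma_{K'}.$$

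The triple $(\mathcal K',K',\tau')$ is again admissible. The levels $K',\dots,k-1$ are skipped.

**Lemma 4.3.** *The new potential satisfies*

$$\Theta'\ge\Theta-\sum_{l\in I}\Psi_l-\sum_{K'\le l<k}\Gamma_l+\epsilon_h,\qquad\text{where }\ \epsilon_h:=\phi_k\Big(\frac{\delta_h}2\gamma_h-2^{4-d_h}\gamma_{h+1}\Big).$$

*Proof.* By Eq.(4.4), the processes $F(\xi_t)$ and $F_l(\xi_t)+\lambda_lW_t$, stopped at $\tau$, are supermartingales.

Fix $l\in I$, and put $\alpha:=\tau\wedge\sigma_l$ and $\alpha':=\tau\wedge\sigma_{l+1}$. The event $\{\alpha<\alpha'\}$ is determined at time $\alpha$ and is contained in $\{\sigma_l<T\}$. On this event apply optional sampling to the second supermartingale. Using $F\le F_l\le F+\phi_l$ and Eq.(4.8), we obtain

$$EF(\xi_\alpha)\ge E\big(G_{\alpha'}-G_\alpha+F(\xi_{\alpha'})\big)-\Psi_l.$$

Sum over $l\in I$. Since $\tau\le\sigma_K$ and $F\ge J$,

$$E\big(G_{\bar\tau}+F(\xi_{\bar\tau})\big)\ge\Theta-\sum_{l\in I}\Psi_l.\tag{4.10}$$

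Next, $\tau'\le\bar\tau\wedge\rho_h\le\bar\tau\le\tau$. Use in turn the supermartingale property of $J'$, Lemma 4.2(i), and the supermartingale property of $F$:

$$\begin{aligned}EJ'(\xi_{\tau'})&\ge EJ'(\xi_{\bar\tau\wedge\rho_h})\\&\ge EF(\xi_{\bar\tau\wedge\rho_h})+\tfrac12\delta_h\phi_k\gamma_h\\&\ge EF(\xi_{\bar\tau})+\tfrac12\delta_h\phi_k\gamma_h.\end{aligned}\tag{4.11}$$

Finally, since $G$ is nondecreasing and $\bar\tau\le\sigma_k$,

$$G_{\bar\tau}-G_{\tau'}\le(G_{\sigma_k}-G_{\sigma_{K'}})+G_{\sigma_{K'}}\mathbf 1\{\rho_{h+1}\le\bar\tau\}.$$

By Eqs.(4.7) and (2.2), $G_{\sigma_{K'}}\le2^{1-d_h}g(2^k)=2^{4-d_h}\phi_k$. Take expectations and combine with Eqs.(4.10) and (4.11). □

The loss in $\epsilon_h$ and the gain in $\epsilon_{h+1}$ involve the same probability $\gamma_{h+1}$. We shall choose the rank at random, so that the gain pays for the loss while a fixed proportion of the levels is kept.

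*Proof of Theorem 4.1.* If $R_t>W_t$, then $g(W_{t+1})\le2^pg(R_t)$. Hence

$$g(W_T)\le G_T+2^p\sum_{t<T}g(R_t).$$

Suppose first that $EG_T<v/2$. Then $E\sum_{t<T}g(R_t)\ge2^{-p-2}v$. This additive criterion is maximized by a deterministic Markov policy $\pi$. Superadditivity gives $E^\nu_\pi g(\mathcal B)\ge2^{-p-2}v$, which suffices.

We may thus assume $EG_T\ge v/2$. By Eq.(4.9),

$$\sum_l(\Gamma_l-\Psi_l)\ge v/4,\tag{4.12}$$

and the series converges absolutely.

*Step 1. The distribution of the rank.* Let $\mu_h$, $0\le h\le L$, be probabilities proportional to $2^{-h}/m_h$. Then

$$\sum_h\mu_hd_h\le12m.\tag{4.13}$$

For $h<L$ we have $\mu_h/\mu_{h+1}\le2^{m_h}$ and $d_h\ge m_h+h+9$. Hence

$$\mu_h2^{4-d_h}\le\mu_{h+1}2^{-h-5}\le\mu_{h+1}\delta_{h+1}/2.$$

In $\sum_h\mu_h\epsilon_h$, every negative term except the last is therefore covered by the next positive term. By Lemma 4.2(ii), for every admissible triple,

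$$\sum_h\mu_h\epsilon_h\ge-2^{4-d_L}\phi_k\gamma_{L+1}\ge-2^{1-d_L}g(2^k)P(c_0\Xi\ge2^k).\tag{4.14}$$

By Eqs.(2.2), (2.3), (4.1) and Lemma 2.1,

$$2^{1-d_L}\sum_{k\in\mathbb Z}g(2^k)P(c_0\Xi\ge2^k)\le2^{2-d_L}c_0^pnv\le v/400.\tag{4.15}$$

*Step 2. The random construction.* Draw independent ranks $h_1,h_2,\dots$ with distribution $\mu$, and put $y_s:=m-1+d_{h_s}$. By Eq.(4.13), the mean $\bar y$ of $y_1$ is at most $13m-1$. Independently draw $y_0$ with

$$\Pr(y_0=j)=\Pr(y_1>j)/\bar y\qquad(j\ge0).$$

These draws serve only to select an assignment and are separate from the controlled process. By induction on $j$ in the renewal equation, every integer $j\ge0$ occurs among $y_0,\ y_0+y_1,\dots$ with probability $1/\bar y$.

Choose an integer $K^*$ with $2^{K^*-m}>u$, and put $K_s:=K^*-y_0-\dots-y_s$. Start with the empty assignment, $K=K_0$ and $\tau=\sigma_{K_0}$. This triple is admissible, and its potential is $\sum_{l<K_0}\Gamma_l$. Apply the extension step successively with ranks $h_1,h_2,\dots$. Step $s$ adds the block

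$$I_s=\{K_{s-1}-m+1,\dots,K_{s-1}-1\}.$$

A level $l$ belongs to some block exactly when one of $l+1,\dots,l+m-1$ occurs among $K_0,K_1,\dots$. These $m-1$ events are disjoint. Thus every level with $2^l\le u$ belongs to some block with the same probability

$$(m-1)/\bar y\ge1/25.\tag{4.16}$$

*Step 3. The value of the assignment.* Let $J^{(N)}$ be the value function after $N$ steps, and let $\epsilon^{(s)}$ be the last term of Lemma 4.3 at step $s$. By Eq.(4.9) and the supermartingale property, the potential after $N$ steps is at most
$$\sum_{l<K_N}\Gamma_l+EJ^{(N)}(\xi_0).$$
The blocks and the skipped levels partition $\{K_N,\dots,K_0-1\}$. Summing the inequalities of Lemma 4.3 therefore gives, for every outcome of the draws,

$$EJ^{(N)}(\xi_0)\ge\sum_{l\in I_1\cup\dots\cup I_N}(\Gamma_l-\Psi_l)+\sum_{s=1}^N\epsilon^{(s)}.$$

Average over the draws. By dominated convergence and Eqs.(4.12) and (4.16), the mean of the first sum tends to a limit of at least $v/100$ as $N\to\infty$.

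Given the earlier draws, the mean of $\epsilon^{(s)}$ satisfies Eq.(4.14) with $k=\min I_s$. These values of $k$ are distinct. By Eq.(4.15), the mean of the second sum is at least $-v/400$.

Hence some finite $N$ and some outcome give $EJ^{(N)}(\xi_0)\ge v/200$. Lemma 4.1 supplies an $m$-memory policy $\pi$ with

$$v\le200\cdot4^p\big(4^{p+3}(L+1)\big)^{p-1}E^\nu_\pi g(\mathcal B).$$

Since $L-\ell(n,m)$ depends only on $p$ and $\ell(n,m)\ge1$, the theorem follows. □

Combining Theorems 3.1 and 4.1 gives the exact order.

**Corollary 4.1.** *Let $p>1$, $0<\beta<1$, $m\ge2$ and $n\ge1$. Consider all models of Section 2 with at most $n$ states, and all initial distributions with positive optimal value. The supremum of*

$$\frac{\max_{\pi\in\Pi}E^\nu_\pi\mathcal B^p}{\sup\{E^\nu_\pi\mathcal B^p:\ \pi\text{ is an $m$-memory policy}\}}$$

*lies between $c_p\,\ell(n,m)^{p-1}$ and $C_p\,\ell(n,m)^{p-1}$. The same is true for $m$-valued policies.*

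**Remark 2.** For any fixed $j$, it is enough that $m\ge2$ be at least the $j$-fold logarithm of $n$ to secure a constant fraction of the maximal moment. Conversely, a constant fraction in all $n$-state models requires such a memory for some fixed $j$. For countable models and fixed $\beta$, Theorems 3.1(ii) and 4.1 give the same order when $n$ bounds $u^p/v$ instead of $|S|$.

**Remark 3.** The policy of Theorem 4.1 uses the time and depends on $\nu$. No upper bound is asserted for time-homogeneous memory, for one policy serving all initial states, or for the minimization of a moment.

## References

1. N. Bäuerle and U. Rieder, More risk-sensitive Markov decision processes, *Math. Oper. Res.*, **39** (2014), 105–120.
2. N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin and M. Vardi, Categorizer automata for discounted-sum payoffs, arXiv:2608.26763, 2026.
3. K.J. Chung and M.J. Sobel, Discounted MDP's: Distribution functions and exponential utility maximization, *SIAM J. Control Optim.*, **25** (1987), 49–62.
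4. D.S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, *J. ACM*, **32** (1985), 130–136.
5. S.C. Jaquette, Markov decision processes with a new optimality criterion: Discrete time, *Ann. Statist.*, **1** (1973), 496–505.
6. Y. Kadota, M. Kurano and M. Yasuda, Discounted Markov decision processes with general utility functions, in *Proceedings of APORS '94* (M. Fushimi and K. Tone, eds.), World Scientific.
7. T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM*, **46** (1999), 787–832.
8. S. Mannor and J.N. Tsitsiklis, Mean-variance optimization in Markov decision processes, arXiv:1104.5601, 2011.
9. A. Marthe, A. Garivier and C. Vernade, Beyond average return in Markov decision processes, arXiv:2310.20266, 2023.
10. R. Mayr and E. Munday, Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs, arXiv:2203.07079, 2022.
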